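# Opportunistic Multicast over Independently Fading Channels: Approximate Capacity for Arbitrary Message Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that performs coded caching must deliver different messages to many overlapping subsets of users. Slot-by-slot scheduling is limited by the weakest member of each subset, while coding each message separately over time averages away the fading peaks. We show that both losses can be avoided.

We consider the single-antenna Gaussian broadcast channel with a per-slot power constraint, where fading is independent across users and known to all terminals. For any number of users, any family of subsets and any fading laws, we determine the ergodic capacity region within a factor of 5, provided every user's ergodic capacity is at least one bit. The factor tends to 2 as the smallest ergodic capacity grows, and increases logarithmically as it vanishes.

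When each user is replaced by an arbitrarily large group, we find the region exactly for on-off fading, and within $1+\log(1+\text{sum rate})$ bits in total for general fading. Under i.i.d. Rayleigh fading, the sum capacity is $\log(1+P\ln\nu)+o(1)$ as the fractional matching number $\nu$ of the family grows, whatever the subset sizes. The scheme aligns interference across fading states, and its block length is at least exponential in the number of users.

## I. Introduction

Coded caching [3] turns individual file requests into packets addressed to subsets of users. Over a wireless downlink, its performance depends on how fast the physical layer can carry such packets.

Destounis, Kobayashi, Paschos and Ghorbel [1], [2] asked how to send a message to every subset while exploiting the fading opportunistically. They found the capacity region $\Gamma(\mathbf h)$ for a fixed channel realization, and built an alpha-fair controller on the average of these regions. That average is what can be achieved when each transmission is decoded within its slot. It is not the capacity region of the fading channel.

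The difficulty is that a large subset is almost never in a good state as a whole. Coding over time removes the dependence on its weakest member. However, the average channel of a large subset barely fluctuates, so a scheduler has nothing left to exploit. This suggests that multicast gain and multiuser diversity must be traded against each other. We ask: *is this tradeoff fundamental, and what is the capacity region when messages are addressed to arbitrary subsets?*

We answer these questions for independent fading, global channel knowledge and a per-slot power constraint. Our contributions are the following.

1. We give a coding scheme whose rate conditions involve each user's own fading law only. They do not change when more users with the same law and demands join (Theorem 2 and Lemma 3).
2. For every family of subsets, we determine the capacity region within a factor that depends only on the smallest ergodic capacity $c_{\min}$. The factor is at most 5 for $c_{\min}\ge1$, and at most $5+\lceil\log(1/c_{\min})\rceil$ otherwise (Theorem 6).
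3. For arbitrarily large groups we prove a sharper converse. It is exact for on-off fading, and in general it is tight up to a term logarithmic in the sum rate (Theorem 7).
4. For identically distributed users, we determine the sum capacity within a factor of 2 at every power. Under Rayleigh fading the additive gap vanishes as $\nu\to\infty$, and multicast obtains the multiuser diversity of $\nu$ unicast users (Theorem 8). Corollary 9 applies this to the packets of a coded caching scheme.

These are statements about rates. They give no delay guarantee, and we do not optimize the cache placement.

### A. Related work

With private messages only, the ergodic capacity region is known and slot-by-slot superposition achieves it [4]. With a common message, the channel is a product of unmatched degraded channels. El Gamal [5] solved the two-receiver case, and Gohary and Davidson [6] treated three receivers on two subchannels. Messages for all subsets have been studied under full symmetry [7], [8]. For general message sets, we know of no earlier characterization within a factor independent of the number of users.

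Opportunistic multicast schedulers balance multicast gain against multiuser diversity [9], [10]. Coding across two multicast sessions was studied in [11] for erasure channels with acknowledgements. State-adaptive coded caching [12] codes across slots, using a placement that has a subfile for every subset of a given size. Niesen [13] approximated the multicast capacity of dense networks, in which all nodes can transmit.

Several of our tools are borrowed. Grouping slots by channel state comes from ergodic interference alignment [14]. Spreading a packet over slots in which unintended receivers keep the same channel is the principle of blind interference alignment [15], [16]. Our large-group converse follows the reasoning of the compound multi-antenna bound in [17]. We also use signal levels as in [18], the incremental Gaussian channel [19], and the threshold argument behind the prophet inequality [20]. What is new is the use of alignment to recover multiuser diversity on a scalar channel, and the resulting capacity theorems.

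## II. System Model and Problem Formulation

### A. Transmission model

A base station serves $K$ users in slots of $T$ channel uses. In slot $t$, user $k$ receives
$$\mathbf y_k(t)=\sqrt{h_k(t)}\,\mathbf x(t)+\boldsymbol\xi_k(t),\qquad \boldsymbol\xi_k(t)\sim\mathcal{CN}(0,I_T).$$
The gains $h_k(t)\ge0$ are i.i.d. over slots and independent across users. Their laws may differ between users. As in [1], the encoder knows the gains causally and the decoders know all gains.

The symbol $\log$ denotes the base-2 logarithm. We write
$$C_k=\log(1+Ph_k),\qquad p_k(\tau)=\Pr(C_k>\tau),\qquad c_{\min}=\min_k\mathbb EC_k,$$
and assume $0<\mathbb EC_k<\infty$. Note that $\int_\tau^\infty p_k=\mathbb E(C_k-\tau)^+$.

Let $\mathcal F$ be a nonempty family of nonempty subsets of users. For each $J\in\mathcal F$, every user in $J$ must decode an independent uniform message $M_J$ of rate $R_J$ bits per channel use. In every slot, and for every realization of the gains, the input satisfies $\mathbb E\|\mathbf x(t)\|^2\le PT$, where the expectation is over the messages.

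**Definition 1 (Capacity regions).** The region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing error probability. The region $\mathcal C_g$ is the capacity region when each user is replaced by $g$ copies, with the same demands and independent gains of the same law. We set $\mathcal C_\infty=\bigcap_{g\ge1}\mathcal C_g$.

These regions are closed and convex, and $\mathcal C_\infty\subseteq\mathcal C$. For a vector $v\in\mathbb R_+^{\mathcal F}$ we write
$$v[k]=\sum_{J\ni k}v_J,\qquad v[\bar k]=\sum_{J\not\ni k}v_J,\qquad |v|=\sum_Jv_J .$$
Thus $R[k]$ is the rate that user $k$ wants, and $R[\bar k]$ is the rate that it does not want.

### B. Two explicit regions

Think of the signal as a continuum of levels $\tau\ge0$, where user $k$ sees level $\tau$ with probability $p_k(\tau)$.

**Definition 2 (Level allocation).** A level allocation for $R$ is a measurable function $r:[0,\infty)\to\mathbb R_+^{\mathcal F}$ with $\int_0^\infty r=R$ and $|r(\tau)|\le1$. The region $\mathcal O$ consists of the vectors that have an allocation satisfying
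$$\int_\tau^\infty r[k]\le\int_\tau^\infty p_k\qquad\text{for all }k,\tau. \tag{1}$$
The region $\mathcal L$ consists of the vectors that have an allocation satisfying
$$\int_\tau^\infty r[k]\le\int_\tau^\infty p_k\,\big(1-r[\bar k]\big)\qquad\text{for all }k,\tau. \tag{2}$$

If $r$ satisfies (1), then $r/2$ satisfies (2). Hence $\frac12\mathcal O\subseteq\mathcal L\subseteq\mathcal O$.

When the gains take finitely many values, $r$ can be taken constant between the jumps of the functions $p_k$. Both regions are then described by linear programs of size polynomial in $K$, $|\mathcal F|$ and the number of gain values.

## III. Limits of Multicast Scheduling

We first record what the two standard approaches achieve. Here and below, Rayleigh fading means that the $h_k$ are i.i.d. exponential with mean one.

**Proposition 1.**

(a) Under Rayleigh fading, if every $J\in\mathcal F$ has at least $g$ users, then every vector in the slot-by-slot region $\mathbb E\,\Gamma(\mathbf h)$ satisfies
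$$|R|\le\log\Big(1+P\,\frac{1+\ln|\mathcal F|}{g}\Big). \tag{3}$$

(b) Let $\mathcal F$ consist of $G$ disjoint groups of $g$ users, all with the same fading law. Suppose each slot is given to one group as a function of the gains, with arbitrary coding across slots. Then, for fixed $G$, the sum rate is at most $\mathbb EC_1+o(1)$ as $g\to\infty$.

*Proof.* (a) In a fixed state, a receiver with gain $h^*=\max_J\min_{k\in J}h_k$ can decode every message. The sum rate in that state is therefore at most $\log(1+Ph^*)$. The union bound $\Pr(h^*>s)\le|\mathcal F|e^{-gs}$ gives $\mathbb Eh^*\le(1+\ln|\mathcal F|)/g$. Apply Jensen's inequality.

(b) Each $k\in J$ gives $R_J\le\mathbb E[C_k\mathbf 1\{J\text{ is scheduled}\}]$. Averaging over $k\in J$ and summing over groups gives $|R|\le\mathbb E\max_J\frac1g\sum_{k\in J}C_k$. Apply the law of large numbers in $L^1$. ∎

## IV. Proposed Multicast Scheme

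### A. One layer

We split $M_J$ into packets, one for each channel state of the users *outside* $J$. A joint state of all users then selects one packet of every message. In that state, the base station sends a codeword determined by the selected packets.

A packet that user $k$ does not want appears only in slots where $k$ has one fixed gain. The user can therefore discard its bad slots together with all the unwanted packets they contain. A packet that it wants appears at every value of its gain, so its good slots contain all of them.

**Theorem 2.** A rate vector belongs to $\mathcal C_\infty$ if
$$R[k]\le\mathbb E\big(C_k-R[\bar k]\big)^+\qquad\text{for all }k. \tag{4}$$

Decoding all messages would require (4) without the positive part. The positive part is the opportunistic gain.

**Example 1.** Take two groups of any size. Each user has capacity $C$ with probability $q$, and zero otherwise. Arrange the joint states in a matrix, with rows indexed by the state of group 1 and columns by the state of group 2. Message 1 has one packet per column, and message 2 has one packet per row.

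A user of group 1 receives entire rows, of total probability $q$. It meets every packet of message 1, but only a fraction $q$ of message 2. Its condition is $R_1+qR_2\le qC$, whereas time sharing requires $R_1+R_2\le qC$.

### B. Several layers

Users with different channels and demands need superposition. For powers $P_1,\dots,P_L>0$ with sum at most $P$, let
$$c_\ell(h)=\log\frac{1+h\sum_{j\ge\ell}P_j}{1+h\sum_{j>\ell}P_j}.$$
Layer $\ell$ carries a rate vector $R^\ell\in\mathbb R_+^{\mathcal F}$. At gain $h$, user $k$ uses the first $d_k(h)$ layers and treats the others as noise.

**Lemma 3.** Suppose there are measurable functions $d_k:[0,\infty)\to\{0,\dots,L\}$ such that, for all $k$, $\ell$ and $h$,
$$s_{k,\ell}(h):=\big(c_\ell(h)-R^\ell[\bar k]\big)\mathbf 1\{\ell\le d_k(h)\}\ge0, \tag{5}$$
$$\sum_{j\ge\ell}R^j[k]\le\sum_{j\ge\ell}\mathbb E\,s_{k,j}(h_k). \tag{6}$$
Then $\sum_\ell R^\ell\in\mathcal C_\infty$.

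*Proof.* See Appendix A. ∎

Theorem 2 is the case $L=1$, with $d_k(h)=1$ exactly when $\log(1+Ph)\ge R[\bar k]$. With many thin layers, we can implement a level allocation.

**Lemma 4.** If a level allocation $r$ satisfies (2), then for every $\eta>0$,
$$(1-2^{-\eta})\int_\eta^\infty r\ \in\ \mathcal C_\infty .$$

*Proof.* See Appendix B. ∎

## V. Performance Analysis

### A. The capacity region

**Theorem 5 (Converse).** We have $\mathcal C\subseteq\mathcal O$ and $\mathcal C_\infty\subseteq\mathcal L$. Both inclusions hold even if the encoder knows all gains in advance.

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 6.** For every $K$, every family $\mathcal F$ and all independent fading laws,
$$\frac1\kappa\,\mathcal O\ \subseteq\ \mathcal C_\infty\ \subseteq\ \mathcal C\ \subseteq\ \mathcal O,\qquad \kappa=\frac{\eta}{c_{\min}}+\frac{2}{1-2^{-\eta}},$$
where $\eta>0$ is arbitrary. In particular, one can take $\kappa=5$ when $c_{\min}\ge1$, and $\kappa\to2$ as $c_{\min}\to\infty$. When $c_{\min}<1$, the inclusions also hold with $\kappa=5+\lceil\log(1/c_{\min})\rceil$.

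*Proof.* Let $R\in\mathcal O$ have allocation $r$. Lemma 4, applied to $r/2$, gives
$$\int_\eta^\infty r\in\frac{2}{1-2^{-\eta}}\,\mathcal C_\infty .$$
Every vector $v$ with $|v|\le c_{\min}$ satisfies (4), because $\mathbb E(C_k-v[\bar k])^+\ge c_{\min}-v[\bar k]\ge v[k]$. Since $|\int_0^\eta r|\le\eta$, it follows that $\int_0^\eta r\in(\eta/c_{\min})\,\mathcal C_\infty$. Adding the two parts and using convexity proves the first claim. The special cases follow from $\eta=1$ and $\eta=\sqrt{c_{\min}}$.

Now let $c_{\min}<1$, $\eta=1$ and $i_0=\lceil\log(1/c_{\min})\rceil$. The levels $\tau\ge1$ contribute a vector in $4\,\mathcal C_\infty$. The levels in $[0,2^{-i_0}]$ contribute a vector of total rate at most $c_{\min}$, which lies in $\mathcal C_\infty$.

The remaining levels form $i_0$ bands $[\tau,2\tau]$. For each band, the vector $v=\int_\tau^{2\tau}r$ has $v[\bar k]\le\tau$, and (1) gives $v[k]\le\mathbb E(C_k-\tau)^+$. So $v$ satisfies (4). The total factor is $4+1+i_0$. ∎

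The theorem applies to any fairness criterion. If $R^*$ maximizes a utility over $\mathcal O$, then $R^*/\kappa$ is achievable, and no achievable vector has higher utility than $R^*$.

The logarithmic term is unavoidable for this outer bound, even without fading. Take private messages and $C_k=2^{-k}$. The vector $R_k=C_k/2$ lies in $\mathcal O$, by giving user $k$ the levels $(C_k/2,C_k]$. In the Gaussian broadcast capacity region, a user with power fraction $\alpha_k$ has $R_k\le\alpha_k(2^{C_k}-1)\log e\le\alpha_kC_k\log e$. Hence $\kappa\ge K/(2\log e)$, while $c_{\min}=2^{-K}$.

### B. Large groups

**Theorem 7.**

(a) For all independent fading laws, $\mathcal C_\infty\subseteq\mathcal L$. Conversely, for every $R\in\mathcal L$ there is $R'\in\mathcal C_\infty$ with $R'\le R$ componentwise and
$$|R|-|R'|\le1+\log(1+|R|).$$

(b) Suppose $h_k=1$ with probability $q_k$ and $h_k=0$ otherwise. Then, for every $\mathcal F$ and every $P$,
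$$\mathcal C_\infty=\Big\{R:\ \frac{R[k]}{q_k}+R[\bar k]\le\log(1+P)\ \text{ for all }k\Big\}.$$

*Proof.* (a) The inclusion is Theorem 5. The vector in Lemma 4 loses at most $\eta+2^{-\eta}|R|$ in total. For $R\ne0$, take $\eta=\log(1+|R|)$.

(b) Achievability is Theorem 2. For the converse, let $C=\log(1+P)$. Condition (2) at $\tau=C$ forces $r=0$ almost everywhere beyond $C$. At $\tau=0$ it then reads $R[k]\le q_k(C-R[\bar k])$. ∎

For $G$ disjoint large groups with a common $q$, the exact sum capacity is therefore
$$\frac{Gq}{1+(G-1)q}\,\log(1+P). \tag{7}$$
As $G$ grows, this approaches the capacity of a channel that never fades. With $q=1/G$, the region $\mathcal O$ allows the sum rate $\log(1+P)$, which exceeds (7) by the factor $2-1/G$ at every power. So the limiting factor 2 in Theorem 6 cannot be improved.

### C. Sum capacity

Let $\Sigma=\max_{R\in\mathcal C}|R|$. The fractional matching number of $\mathcal F$ is
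$$\nu=\max\{|y|:\ y\in\mathbb R_+^{\mathcal F},\ y[k]\le1\text{ for all }k\}.$$
It equals $G$ for $G$ disjoint groups, and it acts as the effective number of users.

**Theorem 8.** Suppose all users have the same fading law, and let $\psi(\tau)=\mathbb E(C_1-\tau)^+$.

(a) Let $\rho$ be the unique solution of $\rho=\psi((\nu-1)\rho)$. At every power,
$$\nu\rho\le\Sigma\le\min_{\tau\ge0}\{\tau+\nu\psi(\tau)\}\le(2\nu-1)\rho .$$

(b) Under Rayleigh fading, as $\nu\to\infty$,
$$\log(1+P\ln\nu)-O\Big(\frac{\ln\ln\nu}{\ln\nu}\Big)\le\Sigma\le\log\big(1+P(1+\ln\nu)\big).$$
The implied constant does not depend on $P$, $K$ or $\mathcal F$.

In both parts, the lower bound is achieved by a multiple of any optimal fractional matching $y$.

*Proof.* See Appendix D. ∎

### D. Coded caching

Suppose each user caches a fraction $m<1$ of every file. Call a delivery scheme *regular with gain $g$* if each of its packets is addressed to exactly $g$ users, and the packets addressed to each user have total size $1-m$ files. Let $S$ be the number of distinct subsets it addresses.

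**Corollary 9.** Under Rayleigh fading, the largest rate at which the packets of a regular scheme can be conveyed, in file bits per user and channel use, is
$$\frac{g}{K(1-m)}\Big[\log\Big(1+P\ln\frac Kg\Big)+o(1)\Big]\qquad\text{as }K/g\to\infty.$$
Slot-by-slot transmission of the same packets achieves at most
$$\frac{g}{K(1-m)}\log\Big(1+P\,\frac{1+\ln S}{g}\Big).$$

*Proof.* Let $v_J$ be the total size, in files, of the packets addressed to $J$. Then $y=v/(1-m)$ has $y[k]=1$ for all $k$. Every fractional matching satisfies $g|y|=\sum_ky[k]\le K$, so this one is optimal and $\nu=K/g$. Since $|v|=(1-m)K/g$, the claims follow from Theorem 8(b) and (3). ∎

The difference matters when $\ln S$ is small compared with $g$. For example, one low-subpacketization scheme of [21] has $K=\binom N2$, $g=\binom{b+2}{2}$ and $S\le2^N$. Let $N\to\infty$ with $b/N$ tending to a constant in $(0,1)$. The slot-by-slot rate of these packets vanishes, while Theorem 8(a) gives a rate bounded away from zero. When packets exist for all subsets, as in [1], the bound (3) is uninformative and we claim no such gap.

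## VI. Numerical Examples

Consider $G$ disjoint groups of $g$ users under Rayleigh fading with $P=10$. In terms of the exponential integral, $\psi(\tau)=e^{1/P}E_1(2^\tau/P)/\ln2$. The table evaluates the bounds above as sum rates in bits per channel use.

| Scheme or bound | $G=10$ | $G=100$ |
|---|---|---|
| Slot by slot, $g=100$ | ≤ 0.42 | ≤ 0.65 |
| One group per slot with coding over time, $g\to\infty$ | 2.91 | 2.91 |
| Proposed scheme with one layer, any $g$ | 3.65 | 4.62 |
| Upper bound on all schemes, any $g$ | 5.04 | 5.82 |

For on-off fading with $q=0.1$ and ten large groups, serving one group per slot achieves $0.1\log(1+P)$. The capacity (7) is $0.526\log(1+P)$. Ten single users would obtain $0.651\log(1+P)$.

## VII. Conclusions

With independent fading and global channel knowledge, multicast does not have to give up multiuser diversity. When all ergodic capacities are at least one bit, an explicit region describes the capacity for every message set within a factor of 5. Enlarging the groups without limit costs no more than that factor.

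Two questions remain open. One is a constant-factor description of the whole region when some users have vanishing capacity. The other is how much of the gain survives a delay constraint, since the scheme uses one codebook for each joint fading state.

## Appendix A: Proof of Lemma 3

Conditions (5) and (6) are unchanged when users are copied. It therefore suffices to prove membership in $\mathcal C$.

### A. Reduction to finitely many states

Fix $\lambda\in(0,1)$. Each $c_\ell$ is increasing and concave with $c_\ell(0)=0$, so $c_\ell(\lambda^2h)\ge\lambda^2c_\ell(h)$. Since $s_{k,\ell}(0)=0$, there is an $A$ such that the event $h_k\in[1/A,A]$ carries at least a fraction $\lambda$ of every $\mathbb Es_{k,\ell}(h_k)$.

On this event, round $h_k$ down to an integer power $\hat h_k$ of $\lambda$, and define the state of user $k$ as $\omega_k=(\hat h_k,d_k(h_k))$. Otherwise set $\omega_k=(0,0)$. A user can lower its gain to $\hat h_k$ by scaling its output and adding noise.

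Now use powers $\lambda P_\ell$ and rates $\lambda^3R^\ell$. On the above event, the new value of $s_{k,\ell}$ is at least $\lambda^2$ times the old one. Hence (5) and (6) still hold.

As $\mathcal C$ is closed, we may thus assume that $\sum_\ell P_\ell<P$ and that each user has finitely many states, which determine its gain and depth. We write $c_\ell$, $d_k$ and $s_{k,\ell}$ as functions of the state, and discard states of probability zero. We may also assume $R^1\ne0$, because deleting an empty first layer does not change the other $c_\ell$.

### B. Encoding

Let $\pi(\omega)$ be the probability of the joint state $\omega$, and use $\pi$ also for its marginals. Let $n$ be the number of channel uses, and again fix $\lambda\in(0,1)$.

For each $J$, each layer $\ell$ and each state $a$ of the users outside $J$, form a packet $(J,\ell,a)$ of *weight* $R_J^\ell\pi(a)$. A packet of weight $w>0$ contains $\lfloor\lambda^2nw\rfloor$ bits of $M_J$, and packets of weight zero are omitted. The packet is *attached* to $\omega$ if $\omega$ agrees with $a$ outside $J$.

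Let $N_\omega=\lfloor\lambda n\pi(\omega)\rfloor$. For each $\omega$, each $\ell$, and each value of the packets of layers $1,\dots,\ell$ attached to $\omega$, draw an independent codeword $U_{\omega,\ell}\sim\mathcal{CN}(0,P_\ell I_{N_\omega})$. The encoder sends $\sum_\ell U_{\omega,\ell}$ in the first $N_\omega$ channel uses whose state is $\omega$, and sends zero in later ones. This rule is causal. With probability tending to one, every state occurs often enough.

Every state has an attached packet of layer 1. At any position, the average of $|x|^2$ over the messages is therefore a mean of exponentially many i.i.d. terms, one for each value of the attached layer-1 packets. Each term has mean $\sum_\ell P_\ell<P$ and variance at most $P^2$. By Chebyshev's inequality and a union bound over positions, the codebook meets the power constraint with probability tending to one.

### C. A load-balancing inequality

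Fix a user $k$. Call the packet $(J,\ell,a)$ *visible* if $k\in J$, or if $k\notin J$ and $\ell\le d_k(a_k)$. A *cell* is a pair $(\omega,j)$ with $1\le j\le d_k(\omega_k)$, and its capacity is $\pi(\omega)c_j(\omega_k)$. A packet of layer $\ell$ *reaches* this cell if it is attached to $\omega$ and $\ell\le j$. Only visible packets reach cells.

For a set $\mathcal E$ of visible packets, let $w(\mathcal E)$ be its total weight, and let $I(\mathcal E)$ be the total capacity of the cells it reaches. We claim that
$$w(\mathcal E)\le I(\mathcal E). \tag{8}$$
To prove this, we distribute the weight of every visible packet over cells that it reaches, without overloading any cell.

*Unwanted packets.* A visible packet $(J,\ell,a)$ with $k\notin J$ puts $R_J^\ell\pi(\omega)$ in $(\omega,\ell)$ for each $\omega$ to which it is attached. These pairs are cells, because $\omega_k=a_k$. The amounts add up to the packet's weight. After this step, cell $(\omega,j)$ has free capacity $\pi(\omega)s_{k,j}(\omega_k)$, which is nonnegative by (5).

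*Wanted packets.* Write $\bar s_j=\mathbb Es_{k,j}$. For every $\ell$ with $R^\ell[k]>0$, there are fractions $\phi_{\ell j}\ge0$, $j\ge\ell$, that sum to one over $j$ and satisfy
$$\sum_{\ell\le j}\phi_{\ell j}R^\ell[k]\le\bar s_j\qquad\text{for all }j.$$
Indeed, place the loads $R^L[k],\dots,R^1[k]$ in this order. Condition (6) guarantees enough room in the layers $j\ge\ell$ at step $\ell$.

A packet $(J,\ell,a)$ with $k\in J$ puts
$$R_J^\ell\,\phi_{\ell j}\,\pi(\omega)\,s_{k,j}(\omega_k)/\bar s_j$$
in each cell $(\omega,j)$ that it reaches. Terms with $\bar s_j=0$ have $\phi_{\ell j}=0$ and are omitted. Since $\omega_k$ is independent of the states outside $J$, the sum of $\pi(\omega)s_{k,j}(\omega_k)$ over the attached states equals $\pi(a)\bar s_j$. So the whole weight is distributed.

The wanted packets add at most $\pi(\omega)s_{k,j}(\omega_k)$ to cell $(\omega,j)$. This proves (8).

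### D. Decoding

In state $\omega$, let $d=d_k(\omega_k)$. Let $f(y\mid u^j)$ be the density of user $k$'s output given the first $j$ layers, with the other layers treated as Gaussian noise. The user looks for a unique value of the visible packets whose codewords satisfy
$$\log\frac{f(y_\omega\mid u_\omega^{d})}{f(y_\omega\mid u_\omega^{\ell-1})}\ge N_\omega\Big(\sum_{j=\ell}^{d}c_j(\omega_k)-\delta\Big)\quad\text{for all }\omega\text{ and }1\le\ell\le d. \tag{9}$$
For fixed $\delta>0$, the true value passes with probability tending to one, by the law of large numbers.

Consider a candidate that is wrong exactly on a nonempty set $\mathcal E$. In a state where $\mathcal E$ reaches some cell, the reached cells are $j=\ell,\dots,d$ for some $\ell$. The candidate's codewords before layer $\ell$ are the true ones. Those from layer $\ell$ on are independent of the transmitted codewords and of the output.

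The ratio in (9) for this $\ell$ therefore has mean one. By Markov's inequality, the candidate passes that test with probability at most $2^{-N_\omega(\sum_{j=\ell}^dc_j-\delta)}$. Different states use independent codebooks and noise, and there are at most $2^{\lambda^2nw(\mathcal E)}$ such candidates. The probability that one of them passes is at most
$$2^{-n\left(\lambda I(\mathcal E)-\lambda^2w(\mathcal E)-\delta\right)+O(1)} .$$
By (8), this tends to zero for small $\delta$. There are finitely many users and sets $\mathcal E$, so a good deterministic code exists. Let $\lambda\to1$. ∎

## Appendix B: Proof of Lemma 4

Let $\mu=1-2^{-\eta}$. Fix $\delta>0$, $\lambda\in(0,1)$ and integers $L\ge L_0\ge1$. Set
$$z_\ell=P2^{-\ell\delta},\qquad P_\ell=z_{\ell-1}-z_\ell,\qquad\tau_\ell=\eta+\ell\delta .$$
Let $d_k(h)$ be the number of $\ell\in\{1,\dots,L\}$ with $\log(1+Ph)>\tau_\ell$.

If $\ell\le d_k(h)$, then $hz_\ell\ge2^\eta-1$, so $\beta:=hz_\ell/(1+hz_\ell)\ge\mu$. Since $\sum_{j>\ell}P_j\le z_\ell$, concavity of the logarithm gives
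$$c_\ell(h)\ge\log\frac{1+hz_{\ell-1}}{1+hz_\ell}=\log(1-\beta+\beta2^\delta)\ge\mu\delta .$$

Take $R^\ell=\lambda\mu\int_{\tau_\ell}^{\tau_{\ell+1}}r$ for $\ell\le L_0$, and $R^\ell=0$ otherwise. For $\ell\le d_k(h)$,
$$s_{k,\ell}(h)\ge\mu\int_{\tau_\ell}^{\tau_{\ell+1}}\big(1-r[\bar k]\big)\ge0,$$
which is (5). The event $\ell\le d_k(h_k)$ has probability $p_k(\tau_\ell)$, and $p_k$ is nonincreasing. Hence
$$\sum_{j\ge\ell}\mathbb Es_{k,j}\ge\mu\int_{\tau_\ell}^{\tau_{L+1}}p_k\big(1-r[\bar k]\big).$$

For $L$ large enough, the last integral is at least $\lambda$ times the same integral over $[\tau_\ell,\infty)$, for all $k$ and all $\ell\le L_0$. By (2), the right side is then at least
$$\lambda\mu\int_{\tau_\ell}^\infty r[k]\ge\sum_{j\ge\ell}R^j[k].$$
This is (6), which is trivial for $\ell>L_0$. Apply Lemma 3, and let $L_0\to\infty$, $\lambda\to1$ and $\delta\to0$. ∎

## Appendix C: Proof of Theorem 5

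Consider a code of $n$ channel uses for the system with $g$ copies of each user. Let $M$ denote all messages, and $M[k]$ those wanted by user $k$. All information quantities are conditioned on the entire fading sequence, given which the input is a function of $M$.

### A. Coupling the outputs

Let $B_t$ be independent standard Brownian motions in $\mathbb C^T$, and define
$$V_t(\tau)=\gamma(\tau)\mathbf x(t)+B_t(\gamma(\tau)),\qquad\gamma(\tau)=(2^\tau-1)/P .$$
Let $C_u(t)=\log(1+Ph_u(t))$. Up to scaling, $V_t(C_u(t))$ is distributed as the output of user $u$. Each user's error probability depends only on its own marginal channel, so we may give user $u$ the path of $V_t$ up to level $C_u(t)$.

Let $Y^\tau$ denote all paths up to level $\tau$. Let $\Delta_t(\sigma,\tau)$ denote the increments of $V_t$ between levels $\sigma$ and $\tau$, which we call a segment. A segment is equivalent to its total increment, since the remaining Brownian bridge is independent noise. Two facts hold for every fading sequence.

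**(F1)** Let $\Delta$ be a segment, and let $\mathcal S$ consist of messages and of segments disjoint from $\Delta$. Then $I(M;\Delta\mid\mathcal S)$ does not increase when $\mathcal S$ is enlarged. Indeed, it equals the conditional differential entropy of the total increment minus that of its noise.

**(F2)** If such an $\mathcal S$ includes the path of $V_t$ up to level $\sigma$, then $I(M;\Delta_t(\sigma,\tau)\mid\mathcal S)\le T(\tau-\sigma)$.

To prove (F2), let $\gamma_1=\gamma(\sigma)$ and $\gamma_2=\gamma(\tau)$. The estimate $PV_t(\sigma)/(1+\gamma_1P)$ of $\mathbf x(t)$ has mean squared error at most $TP/(1+\gamma_1P)$. The Gaussian maximum-entropy bound then limits the information to
$$T\log\Big(1+\frac{(\gamma_2-\gamma_1)P}{1+\gamma_1P}\Big)=T(\tau-\sigma).$$

### B. The bound for any group size

Order the messages arbitrarily, and define
$$b_J(\tau)=\tfrac1nH\big(M_J\mid Y^\tau,(M_{J'})_{J'<J}\big),\qquad f_k(\tau)=\tfrac1nH\big(M\mid Y^\tau,M[k]\big).$$
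Each $b_J$ is nonincreasing and starts at the rate of $M_J$. By (F2), the sum $|b(\tau)|=\frac1nH(M\mid Y^\tau)$ is 1-Lipschitz. Since conditioning reduces entropy,
$$|b(\tau)|-f_k(\tau)=\tfrac1nH(M[k]\mid Y^\tau)\ge b[k](\tau),\qquad\text{so}\quad f_k\le b[\bar k]. \tag{10}$$

Fix $\tau$ and a copy $u$ of user $k$. Let $D_u$ consist of the segments $\Delta_t(\tau,C_u(t))$ for the slots with $C_u(t)>\tau$. The pair $(Y^\tau,D_u)$ contains the observation of $u$. Fano's inequality gives
$$H(M[k]\mid Y^\tau)\le I(M;D_u\mid Y^\tau)-I(M;D_u\mid Y^\tau,M[k])+n\epsilon, \tag{11}$$
where $\epsilon\to0$ as $n\to\infty$ and the error probability vanishes.

By (F2), the first term on the right is at most $n\mathbb E(C_k-\tau)^+$. Dropping the second term and using (10),
$$b[k](\tau)\le\mathbb E(C_k-\tau)^++\epsilon. \tag{12}$$

### C. The interference in a large group

We now bound the dropped term from below. Take a grid $\tau_j=\tau+j\delta$, $0\le j\le L$. Order the segments $\Delta_{t,j}=\Delta_t(\tau_{j-1},\tau_j)$ first by $j$ and then by $t$. For a fixed fading sequence, set
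$$\iota_{t,j}=I\big(M;\Delta_{t,j}\mid Y^\tau,M[k],\text{all earlier segments}\big)\in[0,T\delta].$$
The chain rule gives $\mathbb E\sum_t\iota_{t,j}=n\big(f_k(\tau_{j-1})-f_k(\tau_j)\big)$.

User $u$ observes $\Delta_{t,j}$ whenever $C_u(t)\ge\tau_j$. The chain rule and (F1) give
$$I(M;D_u\mid Y^\tau,M[k])\ge\mathbb E\sum_{t,j}\mathbf 1\{C_u(t)\ge\tau_j\}\,\iota_{t,j}.$$

Average this over the $g$ copies. The averaged indicator differs from $\Pr(C_k\ge\tau_j)$ by at most $1/(2\sqrt g)$ in mean absolute value. Although $\iota_{t,j}$ depends on the fading, it is bounded by $T\delta$. The average of the right side, divided by $n$, is therefore at least
$$\sum_{j=1}^L\Pr(C_k\ge\tau_j)\big(f_k(\tau_{j-1})-f_k(\tau_j)\big)-\frac{L\delta}{2\sqrt g}=f_k(\tau)-\mathbb Ef_k(\hat C_k)-\frac{L\delta}{2\sqrt g},$$
where $\hat C_k$ is the largest grid point not exceeding $\max(C_k,\tau)$.

Substitute this in (11). The terms $f_k(\tau)$ cancel, and (10) gives
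$$|b(\tau)|-\mathbb E\,b[\bar k](\hat C_k)\le\mathbb E(C_k-\tau)^++\epsilon+\frac{L\delta}{2\sqrt g}. \tag{13}$$

### D. Passing to the limit

Let $R\in\mathcal C$, and take codes with rates tending to $R$ and $\epsilon\to0$. The functions $b_J$ are uniformly bounded and 1-Lipschitz, so a subsequence converges locally uniformly. The limits satisfy (12) with $\epsilon=0$, and hence vanish at infinity. Thus $r_J=-b_J'$ is a level allocation for $R$, and (12) is condition (1).

If $R\in\mathcal C_\infty$, choose the codes so that also $g\to\infty$. For every fixed grid, the limits then satisfy (13) without its two error terms. Let $\delta\to0$ and $L\delta\to\infty$. By bounded convergence, the left side of (13) tends to
$$b[k](\tau)+\mathbb E\int_\tau^{\max(C_k,\tau)}r[\bar k]=\int_\tau^\infty r[k]+\int_\tau^\infty p_k\,r[\bar k].$$
This gives condition (2). ∎

## Appendix D: Proof of Theorem 8

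### A. General fading

Let $y$ be an optimal fractional matching, and put $R=\rho y$. Since $\psi$ is 1-Lipschitz and $y[k]\le1$,
$$\psi(R[\bar k])=\psi\big(\rho(\nu-y[k])\big)\ge\psi\big(\rho(\nu-1)\big)-\rho(1-y[k])=R[k].$$
Theorem 2 gives $\Sigma\ge\nu\rho$.

By linear programming duality, there are weights $w_k\ge0$ with sum $\nu$ such that $\sum_{k\in J}w_k\ge1$ for all $J\in\mathcal F$. For $R\in\mathcal O$ with allocation $r$,
$$|R|\le\tau+\int_\tau^\infty|r|\le\tau+\sum_kw_k\int_\tau^\infty r[k]\le\tau+\nu\psi(\tau). \tag{14}$$
At $\tau=(\nu-1)\rho$, the right side equals $(2\nu-1)\rho$.

### B. Rayleigh fading

Let $a=\ln\nu$, and let $h$ be exponential with mean one. Take $\tau=\log(1+Pa)$ in (14). By memorylessness and Jensen's inequality,
$$\tau+\nu\psi(\tau)=\mathbb E\log\big(1+P(a+h)\big)\le\log\big(1+P(a+1)\big).$$

For the lower bound, assume $a\ge11$ and set
$$\theta=a-4\ln a\ge1,\qquad z=\min(P,a),\qquad x=\log(1+z\theta).$$
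Restrict to the event $h\ge\theta+1$, and use $\log(1+u)\ge u$ on $[0,1]$. This gives
$$\mathbb E\big(\log(1+zh)-x\big)^+\ge e^{-\theta-1}\frac{z}{1+z\theta}\ge\frac{a^4z}{e\nu(1+a^2)}\ge\frac{za}{\nu\ln2}\ge\frac x\nu .$$
Hence the vector $xy/\nu$, whose sum rate is $x$, satisfies (4) at power $z$. If $P\le a$, this shows $\Sigma\ge\log(1+P\theta)$.

If $P>a$, use Lemma 3 with $P_1=P-a$ and $P_2=a$. Layer 2 carries $xy/\nu$. Layer 1 carries a single message addressed to all users, of rate $\mathbb Ec_1(h)$. User $k$ has depth 2 when $c_2(h)\ge R^2[\bar k]$, and depth 1 otherwise. Conditions (5) and (6) hold by the last display.

Every user decodes layer 1, so its bits can be divided among the messages of $\mathcal F$ in proportion to $y$. The sum rate is
$$\mathbb E\log\frac{1+Ph}{1+ah}+\log(1+a\theta)\ge\log(1+P\theta)-\mathbb E\log\Big(1+\frac1{ah}\Big).$$
The last expectation is at most $\int_0^1\log\big(1+\frac1{as}\big)\,ds+\log\big(1+\frac1a\big)=O(\ln a/a)$.

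In both cases, $\log(1+P\theta)\ge\log(1+Pa)-\log(a/\theta)$, and $\log(a/\theta)=O(\ln a/a)$. ∎
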